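\documentclass[10pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{algorithm, algorithmic, float}
\usepackage{hyperref}
\hypersetup{colorlinks}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\bbE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Quantum Particle Filtering in Nearly Linear Time\\ by Fast-Forwarding Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Monte Carlo, or particle filtering, is the standard method for Bayesian inference when data arrive over time and the model can only be simulated forward. It needs order $T^2$ simulator calls to estimate the likelihood of $T$ observations. Its basic move is to copy the promising particles, which cannot be done to a quantum state. Can a quantum computer speed it up anyway?

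We give a quantum particle filter whose cost is nearly linear in $T$. It works online, and it needs no reversibility, no spectral gap and no prior estimate of any normalizing constant. Let $\kappa$ be the parameter that governs the variance of the classical filter. Tracking the likelihood to relative error $\eps$ takes $\tilde\Theta(T^2\kappa/\eps^2)$ classical queries, and we show that its quantum query complexity is $\tilde\Theta(\min\{T\kappa/\eps^2,\,T^2\sqrt\kappa/\eps\})$. The final likelihood alone takes $\tilde O(T\sqrt\kappa/\eps+T\kappa)$ queries. For stable filters this is $\tilde O(T/\eps)$, the square root of the whole classical cost.

The main tool is a fast-forwarding theorem for branching processes. If each event of a multi-type birth-and-death process is a recorded observation with probability at least $\mu$, then all the records can be sampled, with their correct joint law, using $\tilde O(1/\sqrt\mu)$ queries per record. This bound does not depend on the number of generations or the number of types.
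\end{abstract}

\section{Introduction}

Which general-purpose classical algorithms have quadratic quantum speedups? Among Monte Carlo methods, such speedups are known for averaging independent samples~\cite{montanaro} and for simulated annealing~\cite{somma,wocjan}. Harrow and Wei~\cite{hw} showed that an annealing algorithm can even learn its own schedule as it runs, and they applied this to Bayesian inference. They presented their result as one step in a program of speeding up the generic algorithms that come closest to the classical state of the art.

Their algorithm needs a reversible Markov chain with a known spectral gap for every intermediate distribution. Much of Bayesian computation lies outside this setting. Often one has only a simulator for a hidden process and a likelihood for each observation. The method of choice is then sequential Monte Carlo (SMC), also called particle filtering~\cite{gss,delmoral}. It keeps a population of particles and moves each of them with the simulator. After each observation it \emph{resamples}, copying the particles that explain the observation well and discarding the others. The same scheme appears as multilevel splitting, diffusion Monte Carlo and ``go with the winners''~\cite{av}. Each round of resampling adds noise, so $T$ observations call for order $T$ particles, and the total cost is quadratic in $T$~\cite{cdg,jacob}.

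There are two obstacles to a quantum version. The first is that resampling copies particles. The second is that SMC is adaptive: to decide how many copies to make, it must know the current normalizing constant, which it reads off from its own population. A quantum walk can estimate the $t$-th normalizing constant in about $t$ steps \emph{if the earlier ones are roughly known}, but learning them one after another in this way costs $1+2+\cdots+T$, and the speedup in $T$ disappears. Harrow and Wei met the same sum and removed it by estimating amplitudes nondestructively. That solution rests on a cheap reflection about the current state, which the gapped Markov chain supplies. In filtering there is no such chain.

We get past both obstacles by keeping the particles classical and using the quantum computer to skip generations. A short quantum computation jumps from one branch point of the particles' genealogy to the next, without simulating the many lineages that die out in between. Copying happens only at the branch points, after a measurement. With jumps of all dyadic lengths, every particle is separated from the start by only $O(\log T)$ stored generations, so a small population is enough. We obtain the following, where $\kappa$ is the variance parameter defined in equation~(\ref{eq:kappa}). See also Table~\ref{tab:summary}.

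\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Problem} & \textbf{Our Result} & \textbf{Earlier Quantum Methods} & \textbf{Classical}\\
\midrule
Every likelihood, online & $\tilde\Theta(\min\{T\kappa/\eps^2,\,T^2\sqrt\kappa/\eps\})$ & $\tilde O(\min\{T^2\kappa/\eps^2,\,T^3\kappa/\eps\})$ & $\tilde\Theta(T^2\kappa/\eps^2)$\\
Final likelihood & $\tilde O(T\sqrt\kappa/\eps+T\kappa)$ & $\tilde O(T^2\kappa/\eps)$ & $\tilde\Theta(T^2\kappa/\eps^2)$\\
Final likelihood, constant $\kappa$ & $\tilde\Theta(T/\eps)$ & $\tilde O(T^2/\eps)$ & $\tilde\Theta(T^2/\eps^2)$\\
\bottomrule
\end{tabular}
\caption{\label{tab:summary} Queries needed for relative error $\eps$. The third column comes from running the classical filter, either directly or inside quantum mean estimation~\cite{montanaro}. The lower bounds assume $\kappa\ge10$.}
\end{table}

\begin{theorem}[Informal statement of main results]\label{thm:main}~
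\begin{enumerate}
\item {\em Branching processes.} Consider a multi-type birth-and-death process in which every event is recorded with probability at least $\mu$. Its records can be sampled with $\tilde O(1/\sqrt\mu)$ quantum queries each.
\item {\em Filtering.} A quantum algorithm can report the likelihood after each of $T$ observations to relative error $\alpha$, before it sees the next observation, and the final likelihood to relative error $\eps\le\alpha$, using
\begin{equation}\label{eq:main}
\tilde O\left(\min\left\{\frac{T\kappa}{\alpha^2},\ \frac{T^2\sqrt\kappa}{\alpha}\right\}+\frac{T\sqrt\kappa}{\eps}\right)
\end{equation}
queries. It also prepares a qsample (a coherent encoding) of the posterior over trajectories.
\item {\em Optimality.} For this task, the bound (\ref{eq:main}) is optimal in all four parameters, up to logarithmic factors. Every classical algorithm needs $\Omega(T^2\kappa/\eps^2)$ queries.
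\end{enumerate}
\end{theorem}

The formal statements are Theorems~\ref{thm:branch}, \ref{thm:upper} and~\ref{thm:lower}. The speedup carries over to gate counts without quantum random access memory, at the price of a factor $T^{o(1)}$ (Proposition~\ref{prop:gates}).

The rest of the introduction covers related work, definitions and the main ideas. Section~\ref{sec:branch} proves the fast-forwarding theorem, and Section~\ref{sec:filter} builds the filter from it. Section~\ref{sec:refine} sharpens the filter's estimates and completes the upper bound. Section~\ref{sec:lower} proves the lower bounds. Applications and open questions are in Section~\ref{sec:discuss}.

\subsection{Related Work}\label{sec:related}

\begin{itemize}
\item \textbf{Quantum simulated annealing}: The algorithms of~\cite{somma,wocjan,montanaro,hw,ch} prepare qsamples and estimate partition functions from gapped reversible chains. They gain a square root in the gap. We treat each simulator step as a black box and gain a square root in the total number of such steps.

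\item \textbf{Quantum importance sampling}: Wiebe and Granade~\cite{wiebe} study Bayesian updating by quantum rejection sampling. Neuman~\cite{neuman} considers the same model as we do and applies quantum mean estimation to whole trajectories. This takes $\tilde O(T\sqrt{K}/\eps)$ simulator steps, where $K$ is the relative second moment of the weight of a trajectory. Typically $K$ is exponential in $T$, which is the reason classical algorithms resample.

\item \textbf{Walks on trees}: Walking on a weighted tree of partial solutions goes back to Sinclair and Jerrum~\cite{sj}. Belovs's electric-network walk~\cite{belovs} led to quantum algorithms for backtracking~\cite{backtrack} and tree size estimation~\cite{ak}. Section~\ref{sec:refine} adapts this line of work. It is essentially effective resistance estimation with transducers, as in~\cite{bjy,arz}, and we claim no novelty for its technique. To be efficient it needs edge weights that already encode the normalizing constants. Our main contribution is to find those constants.

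\item \textbf{Electric flow sampling}: Piddock~\cite{piddock} showed that quantum walks can sample an edge from an electric flow. Apers and Piddock~\cite{elfs} iterate this to sample the point where a random walk is absorbed; see also~\cite{arz}. This is the closest work to Section~\ref{sec:branch}, and our basic measurement is a form of theirs. On trees they bound the number of iterations by the entropy of the absorption point. For a tree of trajectories that entropy is typically of order $T$, which would cancel the speedup. Our process branches, and it uses at most two flow samples per output. Quantum fast-forwarding of Markov chains~\cite{as} is different in kind, since it places probabilities in amplitudes instead of sampling from them.

\item \textbf{Reduced branching processes}: The genealogy of the individuals that have observed descendants is a classical object~\cite{fss,nmh}. It has been used for fast simulation when there are few enough types that extinction probabilities can be computed~\cite{cdps}. We have exponentially many types and never compute these probabilities.

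\item \textbf{Lower bounds with preprocessing}: We use Zhandry's Fourier view of a random oracle~\cite{zhandry}. Games with a sequence of challenges, like the one in Section~\ref{sec:lower}, were used for function inversion by Chung, Guo, Liu and Qian~\cite{cglq}.
\end{itemize}

\subsection{Technical Overview}

\subsubsection{Sequential Monte Carlo and the Filtering Problem}\label{sec:model}

A model consists of a finite set $\Omega$, a starting state $x_0$, and, for $t=0,\dots,T-1$, a Markov kernel $M_t$ and a weight function $G_t:\Omega\to[0,\infty)$. Let $X_0=x_0$ and $X_{t+1}\sim M_t(X_t,\cdot)$. We want the normalizing constants
\[
Z_t=\bbE\Big[\prod_{s<t}G_s(X_s)\Big],
\]
and we assume $Z_T>0$. If $G_s(x)$ is the probability of the $s$-th observation given the hidden state $x$, then $Z_t$ is the likelihood of the first $t$ observations.

We write $\nu(f)=\sum_x\nu(x)f(x)$ for a measure $\nu$ and a function $f$, and $\one$ for the constant function. Define
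\[
Q_t(x,y)=G_t(x)M_t(x,y),\qquad Q_{s,t}=Q_s\cdots Q_{t-1},\qquad \gamma_t=Q_{0,t}(x_0,\cdot),
\]
with $Q_{t,t}=I$. Then $Z_t=\gamma_t(\one)$, and $\Pi_t=\gamma_t/Z_t$ is the law of $X_t$ given the earlier observations. For $s\le t$ let
\begin{equation}\label{eq:kappa}
\kappa_{s,t}=\frac{\Pi_s\big((Q_{s,t}\one)^2\big)}{\Pi_s(Q_{s,t}\one)^2}=\frac{Z_s\,\gamma_s\big((Q_{s,t}\one)^2\big)}{Z_t^2}.
\end{equation}
Thus $\kappa_{s,t}-1$ is a $\chi^2$ divergence that measures how much later data change our belief about $X_s$. The usual filter with $N$ particles estimates $Z_t$ with asymptotic relative variance $\frac1N\sum_{s<t}(\kappa_{s,t}-1)$~\cite{delmoral}. \emph{Our only structural assumption is a known bound $\kappa\ge\max_{s\le t}\kappa_{s,t}$.} We also suppose that nonzero weights lie in $[2^{-b},2^b]$. The notation $\tilde O$ hides factors polynomial in $\log(T\kappa b/\eps)$.

A classical query evaluates $G_t(x)$ or samples from $M_t(x,\cdot)$. A quantum query is a (controlled) use of one of the unitaries
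\[
\ket{t,x,u}\mapsto\ket{t,x,u\oplus G_t(x)},\qquad \ket{t,x,0}\mapsto\sum_y\sqrt{M_t(x,y)}\ket{t,x,y},
\]
or of an inverse. Any classical program for the simulator provides the second unitary, once we count the random bits used in a step as part of the resulting state. This changes neither $Z_t$ nor $\kappa_{s,t}$.

The \emph{$(\alpha,\eps)$-filtering problem} has rounds $t=1,\dots,T$. In round $t$ the algorithm may query only the steps $s<t$, and it must then announce an estimate of $Z_t$. It may keep quantum memory and divide its queries among the rounds adaptively. With probability at least $2/3$, all the estimates must have relative error at most $\alpha$ and the last one must have relative error at most $\eps$. The cost is the worst-case total number of queries. Throughout, $0<\eps\le\alpha\le1/10$.

\subsubsection{Quantizing Resampling}

Suppose we hold about $n$ particles at time $s$ and want about $n$ particles at time $s+m$. To add only $O(\kappa/n)$ to the relative variance, we enlarge the population to about $nm$, let it branch for $m$ generations, and then thin it back. This involves $nm^2$ individuals, of which we keep a fraction $\mu\approx1/m^2$.

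We give each individual a geometric number of children. The branching process then corresponds to an electric network on the tree of trajectories. The key identity (Lemma~\ref{lem:reduced}) is that \emph{the first branch point in the genealogy of the kept individuals is distributed as the energy dissipated by an electric flow in this network}. A quantum walk can sample from that distribution in $\tilde O(1/\sqrt\mu)=\tilde O(m)$ steps. A genealogy has fewer branch points than leaves, so the whole jump costs $\tilde O(nm)$ in place of $nm^2$.

We generate the population at time $t$ directly from the one at time $t-\ell(t)$, where $\ell(t)$ is the largest power of two dividing $t$, as in a Fenwick tree~\cite{fenwick}. A jump uses only normalizing constants that have already been estimated. The jumps have total length $O(T\log T)$, and the errors of only $O(\log T)$ of them reach any one population. So $n=\tilde O(\kappa/\alpha^2)$ is enough.

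\section{Fast-Forwarding Branching Processes}\label{sec:branch}

Fix a finite rooted tree, whose vertices are the types. Write $z\succeq v$ if $z$ is in the subtree of $v$, and $z^-$ for the parent of $z$. Each vertex has weights $c_v,a_v>0$, and we put
\[
d_v=c_v+a_v+\sum_{w:\,w^-=v}c_w .
\]
An \emph{individual} at $v$ performs independent \emph{trials} until it dies. In each trial it dies with probability $c_v/d_v$, leaves a \emph{mark} at $v$ with probability $a_v/d_v$, and gives birth to an individual at the child $w$ with probability $c_w/d_v$. Different individuals act independently, and we start with one individual at the root. Any positive trial probabilities can be written in this form, by choosing the weights from the root down. Our goal is to sample the multiset of marks. We assume that
\begin{equation}\label{eq:mu}
a_v\ge\mu d_v\quad\text{for all }v.
\end{equation}
When equality holds, direct simulation takes $1/\mu$ trials per mark.

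A vertex is written as the list of labels on its path from the root. A query, controlled on $v$, either computes $c_v/d_v$ and $a_v/d_v$, or prepares (or unprepares) the superposition of the labels of the children $w$ of $v$ with amplitudes proportional to $\sqrt{c_w}$.

\subsection{The Genealogy of the Marks}

Let $p_v$ be the probability that an individual at $v$, or one of its descendants, leaves a mark. Call a trial \emph{fruitful} if it is a mark, or a birth that leads to a mark. A trial at $v$ is fruitful with probability $Y_v/d_v$, where
\begin{equation}\label{eq:Y}
Y_v=a_v+\sum_{w:\,w^-=v}c_wp_w .
\end{equation}
An individual leads to a mark exactly when it has a fruitful trial before it dies. Hence
\begin{equation}\label{eq:p}
p_v=\frac{Y_v}{c_v+Y_v},\qquad\text{or equivalently}\qquad c_vp_v=Y_v(1-p_v).
\end{equation}
Let $\mathrm{Geom}(p)$ denote the law on $\{0,1,\dots\}$ with $\Pr[\,\cdot\ge j]=p^j$, and let $\Xi_v$ be the law of the multiset of marks resulting from one fruitful trial at $v$. The marks resulting from an individual at $v$ are then a union of $\mathrm{Geom}(p_v)$ independent samples from $\Xi_v$.

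For $z\succeq v$ define
\[
u_v(z)=\prod_{v\prec w\preceq z}(1-p_w),\qquad u_v(v)=1 .
\]

\begin{lemma}\label{lem:reduced}
The law $\Xi_v$ is a mixture of the following outcomes.
\begin{itemize}
\item {\em Mark at $z$}, for $z\succeq v$, with probability $a_z\,u_v(z)^2/Y_v$. The result is a single mark at $z$.
\item {\em Split at $z$}, for $z\succ v$, with probability $c_z\,(u_v(z^-)-u_v(z))^2/Y_v$. The result is a union of $2+\mathrm{Geom}(p_z)$ independent samples from $\Xi_z$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:reduced}]
A fruitful trial at a vertex $y$ is a mark with probability $a_y/Y_y$. With probability $c_wp_w/Y_y$ it is the birth of an individual at the child $w$, conditioned to have at least one fruitful trial. That individual has exactly one fruitful trial with probability $1-p_w$, and otherwise it has $2+\mathrm{Geom}(p_w)$ of them. In the first case we move to its unique fruitful trial and repeat. By (\ref{eq:p}), such a move from $y$ to $w$ has probability
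\[
\frac{c_wp_w(1-p_w)}{Y_y}=\frac{Y_w}{Y_y}(1-p_w)^2 .
\]
These factors telescope, so starting from $v$ we reach $y$ with probability $u_v(y)^2Y_y/Y_v$. Multiplying by $a_y/Y_y$ gives the probability of a mark at $y$. Taking $y=z^-$ and multiplying by $c_zp_z^2/Y_y$ gives the probability of a split at $z$, because $u_v(z^-)p_z=u_v(z^-)-u_v(z)$.
\end{proof}

\subsection{Flow Measurements}

Think of $c_z$ as the conductance of the edge above $z$, and of $a_z$ as the conductance of an extra edge from $z$ to the ground. If $v$ is held at potential $1$, then $u_v$ is the potential on its subtree, and the numerators in Lemma~\ref{lem:reduced} are the energies dissipated in the edges. To sample from them we ground $v$ through an edge of adjustable conductance $\sigma$.

For $\sigma>0$, a \emph{flow measurement} $\mathsf F(v,\sigma)$ is a random experiment with three kinds of outcome. It returns ``reject'' with probability $Y_v/(\sigma+Y_v)$ and ``root'' with probability $\sigma^2/(\sigma+Y_v)^2$. With the remaining probability $\sigma Y_v/(\sigma+Y_v)^2$ it returns ``mark at $z$'' or ``split at $z$'', distributed as in Lemma~\ref{lem:reduced}.

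\begin{lemma}\label{lem:flow}
Given $v$ and the ratio $\sigma/d_v$, we can simulate $\mathsf F(v,\sigma)$ to total variation distance $\xi\le1/2$ with $O(\mu^{-1/2}\log(1/\xi))$ queries.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Within this proof, replace $c_v$ by $\sigma$ and adjust $d_v$ accordingly. This changes neither $Y_v$ nor $u=u_v$, and (\ref{eq:mu}) gives $\sigma+a_v\ge\mu d_v$ for the new $d_v$. Take orthonormal vectors $\ket z$ and $\ket{z,\bullet}$ for $z\succeq v$, and define the unit vectors
\[
\ket{s_z}=\frac1{\sqrt{d_z}}\Big(-\sqrt{c_z}\ket z+\sqrt{a_z}\ket{z,\bullet}+\sum_{w:\,w^-=z}\sqrt{c_w}\ket w\Big).
\]
For every real function $f$ on the subtree,
\begin{equation}\label{eq:grad}
\sum_{z\succeq v}\sqrt{d_z}f(z)\ket{s_z}=-\sqrt\sigma f(v)\ket v+\sum_{z\succeq v}\sqrt{a_z}f(z)\ket{z,\bullet}+\sum_{z\succ v}\sqrt{c_z}\big(f(z^-)-f(z)\big)\ket z .
\end{equation}
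Let $P$ project onto the span of the $\ket{s_z}$. We start from $\ket v$ and measure $\{P,I-P\}$. On the second outcome we reject, and on the first we measure in the standard basis.

\emph{The outcome distribution.} Let $\ket\phi$ be the vector (\ref{eq:grad}) for $f=u$. For $z\succ v$, equations (\ref{eq:Y}) and (\ref{eq:p}) give
\[
\sqrt{d_z}\braket{s_z|\phi}=-c_zp_zu(z^-)+Y_zu(z)=u(z^-)\big(Y_z(1-p_z)-c_zp_z\big)=0,
\]
while $\sqrt{d_v}\braket{s_v|\phi}=\sigma+Y_v$. Also $\sqrt{d_z}\braket{s_z|v}$ equals $-\sqrt\sigma$ for $z=v$ and $0$ otherwise. Since $\ket\phi$ is in the range of $P$, it follows that
\[
P\ket v=-\frac{\sqrt\sigma}{\sigma+Y_v}\ket\phi .
\]
Reading $\ket v$ as ``root'', $\ket{z,\bullet}$ as a mark and every other $\ket z$ as a split, we get exactly the distribution of $\mathsf F(v,\sigma)$.

\emph{Measuring $P$.} Vectors $\ket{s_z}$ whose depths have the same parity have disjoint supports. Let $P_0$ and $P_1$ project onto the spans of the even and the odd ones. Each basis vector determines the even vertex and the odd vertex to which it is attached, if any. So each reflection $I-2P_i$ takes $O(1)$ queries. Let $U=(I-2P_0)(I-2P_1)$ and $H=P_0+P_1$. On the kernel of $P$ we have $U=I$.

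The nonzero eigenvalues of $H=\sum_z\ket{s_z}\bra{s_z}$ are those of the Gram matrix of the $\ket{s_z}$. The squared norm of (\ref{eq:grad}) is at least $\sigma f(v)^2+\sum_za_zf(z)^2\ge\mu\sum_zd_zf(z)^2$, so all eigenvalues of the Gram matrix are at least $\mu$. That matrix is the identity plus a matrix supported on the edges of a bipartite graph, so its spectrum is symmetric about $1$ and lies in $[\mu,2-\mu]$. Now
\[
(U-I)^\dagger(U-I)=4(P_0-P_1)^2=4H(2I-H),
\]
which is at least $4\mu$ on the range of $P$. Thus every eigenphase of $U$ on that range has absolute value at least $2\sqrt\mu$. As in~\cite{mnrs}, we run $O(\log(1/\xi))$ phase estimations of $U$ with precision $O(\sqrt\mu)$, record whether any result is nonzero, and uncompute them. This implements the projective measurement $\{P,I-P\}$ with error at most $\xi$.
\end{proof}

\subsection{The Simulation Algorithm}

By (\ref{eq:p}), $\mathsf F(z,c_z)$ rejects with probability $p_z$. So we can sample from $\mathrm{Geom}(p_z)$ without knowing $p_z$, by counting its rejections before the first other outcome.

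\begin{algorithm}[H]
\caption{Fast-forwarding a branching process.}
\label{alg:branch}
\textbf{Input:} Query access to the process, and $\mu$ satisfying (\ref{eq:mu}).\\
\textbf{Output:} The multiset of marks.
\begin{algorithmic}[1]
\STATE Push $\mathrm{Geom}(p_{\mathrm{root}})$ copies of the root onto an empty stack.
\WHILE{the stack is not empty}
\STATE Pop a vertex $v$.
\REPEAT
\STATE Run $\mathsf F(v,2^{-j}d_v)$ for a uniformly random $j\in\{0,\dots,\lceil\log_2(1/\mu)\rceil\}$.
\UNTIL{the outcome is a mark or a split.}
\STATE On a mark at $z$, output $z$. On a split at $z$, push $2+\mathrm{Geom}(p_z)$ copies of $z$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Fast-forwarding of branching processes]\label{thm:branch}
Assume (\ref{eq:mu}), and let $N$ be the expected number of marks. With exact flow measurements, Algorithm~\ref{alg:branch} outputs the multiset of marks with exactly the correct law, and the expected number of flow measurements is $O((1+N)\log(2/\mu))$. Each one can be simulated to error $\xi$ with $O(\mu^{-1/2}\log(1/\xi))$ queries.
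\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:branch}]
For every $\sigma$, the outcome of $\mathsf F(v,\sigma)$ conditioned on being a mark or a split has the law of Lemma~\ref{lem:reduced}. By induction on the height of $v$, each copy of $v$ on the stack therefore produces an independent sample from $\Xi_v$. This proves correctness.

We have $\mu d_v\le Y_v\le d_v$, so some value of $j$ gives $\sigma/Y_v\in[1/2,2]$. For that value a mark or split occurs with probability at least $2/9$. Hence, conditioned on the past, each execution of lines 4--6 takes $O(\log(2/\mu))$ flow measurements in expectation. The stack entries form a forest whose leaves are the marks and whose internal nodes have at least two children. So the number of entries is at most twice the number of marks. The geometric samples use at most one flow measurement per entry, plus one more. The last claim is Lemma~\ref{lem:flow}.
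\end{proof}

\section{Construction of the Quantum Particle Filter}\label{sec:filter}

We return to the model of Section~\ref{sec:model}. Fix an integer $n$. A \emph{population} at time $t$ is a multiset of states together with a number $\hat Z_t>0$. It represents the measure $\nu_t$ that gives each member mass $\hat Z_t/n$.

\subsection{Skipping Generations}

Given a population at time $s$ and positive numbers $\hat Z_{s+1},\dots,\hat Z_t$, the procedure $\textsc{Skip}(s,t)$ produces a population at time $t$. Put $m=t-s$ and $\mu=1/(2m^2)$, and define
\[
\omega_s=\frac{\hat Z_s}{n},\qquad \omega_r=\frac{\hat Z_r}{nm}\quad(s<r<t),\qquad \omega_t=\frac{\hat Z_t}{n}.
\]
An individual at time $r$ will carry mass $\omega_r$. From each member $x_s$ of the population we start an independent branching process on the tree of paths $(x_s,\dots,x_r)$ of positive weight with $r\le t$.
\begin{itemize}
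\item If $r<t$, a trial is a mark with probability $\mu$. Otherwise it is a birth or a death, in the ratio $G_r(x_r)\,\omega_r/\omega_{r+1}$ to $1$. A birth extends the path by $x_{r+1}\sim M_r(x_r,\cdot)$.
\item If $r=t$, a trial is a mark or a death, with probability $1/2$ each.
\end{itemize}
Condition (\ref{eq:mu}) holds, and a query to this process takes $O(1)$ queries to the steps $s,\dots,t-1$ of the model. We sample the marks with Algorithm~\ref{alg:branch}. The new population consists of the last states of the marks at time $t$. The earlier marks are discarded, since their only purpose is to give the quantum walk a gap.

\begin{lemma}\label{lem:skip}
Suppose the flow measurements are exact, and condition on the input to $\textsc{Skip}(s,t)$. Then $\bbE\nu_t=\nu_sQ_{s,t}$, and for every function $f$,
\begin{equation}\label{eq:var}
\Var\nu_t(f)\le3\sum_{r=s}^t\omega_r\,\nu_sQ_{s,r}\big((Q_{r,t}f)^2\big).
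\end{equation}
The expected number of individuals at time $r$ is $I_r=\nu_s(Q_{s,r}\one)/\omega_r$, and the expected number of marks is at most $I_t+4\mu\sum_{r=s}^tI_r$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:skip}]
An individual at time $r<t$ with last state $x$ has a geometric number of children, with mean $\lambda=G_r(x)\omega_r/\omega_{r+1}$ and variance $\lambda+\lambda^2$. Their states are independent samples from $M_r(x,\cdot)$. So the measure $\bar\nu_r$ that gives mass $\omega_r$ to each individual at time $r$ has mean $\nu_sQ_{s,r}$. An individual at time $t$ leaves a geometric number of marks with mean $1$ and variance $2$. This gives the formulas for $\bbE\nu_t$ and $I_r$. An individual at an earlier time leaves $\frac\mu{1-\mu}(1+\lambda)\le2\mu(1+\lambda)$ marks in expectation. The marks at time $r<t$ therefore number at most $2\mu(I_r+I_{r+1})$ in expectation.

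Let $f_r=Q_{r,t}f$. The sequence $\bar\nu_s(f_s),\dots,\bar\nu_t(f_t),\nu_t(f)$ is a martingale. An individual at time $r<t$ with last state $x$ contributes
\[
\omega_{r+1}^2\Big(\lambda\,M_r(f_{r+1}^2)(x)+\lambda^2\,(M_rf_{r+1})(x)^2\Big)=\omega_r\omega_{r+1}\,Q_r(f_{r+1}^2)(x)+\omega_r^2f_r(x)^2
\]
to the conditional variance of the next increment. That increment thus has variance
$\omega_{r+1}\,\nu_sQ_{s,r+1}(f_{r+1}^2)+\omega_r\,\nu_sQ_{s,r}(f_r^2)$.
The last increment has variance $2\omega_t\,\nu_sQ_{s,t}(f^2)$. Summing gives (\ref{eq:var}).
\end{proof}

The output is unbiased whatever the numbers $\hat Z_r$ are. They affect only the variance and the cost.

\subsection{The Online Algorithm}

We run $R$ replicas that share their estimates $\hat Z_t$. Recall that $\ell(t)$ is the largest power of two dividing $t$.

\begin{algorithm}[H]
\caption{Quantum particle filter.}
\label{alg:filter}
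\textbf{Input:} $T$, $\kappa$, $\alpha$, and online query access to the model.\\
\textbf{Output:} Estimates $\hat Z_1,\dots,\hat Z_T$.
\begin{algorithmic}[1]
\STATE Set $L=\lfloor\log_2T\rfloor+1$ and $n=\lceil288\kappa L/\alpha^2\rceil$. Let $R$ be the least odd integer with $2^R\ge100T$.
\STATE Set $\hat Z_0=1$. For $j=1,\dots,R$, let $\nu^j_0$ consist of $n$ copies of $x_0$.
\FOR{$t:=1$ to $T$}
\STATE Announce $\hat Z_t=\operatorname{median}_j\,\nu^j_{t-1}(G_{t-1})$. Abort if it is zero.
\STATE For each $j$ independently, obtain $\nu^j_t$ from $\nu^j_{t-\ell(t)}$ by $\textsc{Skip}(t-\ell(t),t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum particle filter]\label{thm:filter}
Algorithm~\ref{alg:filter} can be run with $\tilde O(T\kappa/\alpha^2)$ queries so that, with probability at least $9/10$, $|\hat Z_t-Z_t|\le\alpha Z_t$ for all $t\le T$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
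We first analyze an ideal run. Its flow measurements are exact, and whenever an announced median is outside $[Z_t/2,2Z_t]$, the value $Z_t$ is used in its place from then on. All calls to \textsc{Skip} then have $\hat Z_r\in[Z_r/2,2Z_r]$. By Lemma~\ref{lem:skip} and induction, $\bbE\nu^j_t=\gamma_t$.

\emph{Accuracy.} Fix $\tau\in\{1,\dots,T\}$. Define $0=t_0<\dots<t_d=\tau-1$ by $t_{k}=t_{k+1}-\ell(t_{k+1})$. Here $d$ is the number of ones in the binary expansion of $\tau-1$, so $d\le L$. Let
\[
X^j_k=\nu^j_{t_k}(Q_{t_k,\tau}\one)/Z_\tau .
\]
Then $X^j_0=1$, and the median announced in round $\tau$ is $Z_\tau$ times the median of the $X^j_d$.

Consider the skip from $t_k$ to $t_{k+1}$, of length $m$. Let $\bar\omega_r\ge\omega_r$ be defined like $\omega_r$, with $2Z_r$ in place of $\hat Z_r$, and define the nonrandom function
\[
g_k=\frac3{Z_\tau^2}\sum_{r=t_k}^{t_{k+1}}\bar\omega_r\,Q_{t_k,r}\big((Q_{r,\tau}\one)^2\big).
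\]
By (\ref{eq:kappa}),
\[
\gamma_{t_k}(g_k)=3\sum_{r=t_k}^{t_{k+1}}\frac{\bar\omega_r\,\kappa_{r,\tau}}{Z_r}\le\frac{6\kappa}{n}\Big(2+\frac{m-1}m\Big)\le\frac{18\kappa}n .
\]
Now define the nonnegative variables
\[
\Phi^j_k=(X^j_k-1)^2+\sum_{i=k}^{d-1}\nu^j_{t_k}(Q_{t_k,t_i}g_i).
\]
They satisfy $\Phi^j_0\le18\kappa L/n\le\alpha^2/16$ and $\Phi^j_d=(X^j_d-1)^2$.

Condition on everything that happens before line 5 of round $t_{k+1}$. By Lemma~\ref{lem:skip}, $X^j_{k+1}$ has mean $X^j_k$ and variance at most $\nu^j_{t_k}(g_k)$, and $\nu^j_{t_{k+1}}$ has mean $\nu^j_{t_k}Q_{t_k,t_{k+1}}$. So $\Phi^j_{k+1}$ has mean at most $\Phi^j_k$. The replicas are dependent through the shared medians, but under this conditioning the variables $\Phi^1_{k+1},\dots,\Phi^R_{k+1}$ are independent. For every set $J$ of replicas it follows that $\bbE\prod_{j\in J}\Phi^j_{k+1}\le\bbE\prod_{j\in J}\Phi^j_k$. Markov's inequality gives
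\[
\Pr\big[\,|X^j_d-1|>\alpha\text{ for all }j\in J\,\big]\le16^{-|J|}.
\]
The median fails only if more than half of the replicas do, which has probability at most $2^R16^{-R/2}=2^{-R}$. By a union bound over $\tau$, all medians are accurate with probability at least $99/100$. In that event no value is ever replaced.

\emph{Cost.} Consider a skip of length $m$ from $s$ to $t$. Since $\bbE\nu^j_s=\gamma_s$ and $\hat Z_r\ge Z_r/2$, we have $\bbE I_s\le2n$, $\bbE I_t\le2n$ and $\bbE I_r\le2nm$. In expectation, the skip therefore starts at most $2n$ processes and produces at most $2n+4\mu(m+1)\cdot2nm\le10n$ marks. By Theorem~\ref{thm:branch} it makes $O(nL)$ flow measurements in expectation. Charge $m$ for each of them. Since $\sum_{t\le T}\ell(t)\le TL$, the expected total charge is at most some explicit $B=O(RnTL^2)$.

The real algorithm aborts when its charge would exceed $100B$, and it simulates each flow measurement to error $\xi=1/(10^4B)$. Each of these two changes adds at most $1/100$ to the failure probability. A flow measurement with charge $m$ takes $O(m\log B)$ queries, so the total is $O(B\log B)=\tilde O(T\kappa/\alpha^2)$.
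\end{proof}

The populations also answer the other usual filtering questions. For a fixed $f:\Omega\to[0,1]$ we have $0\le Q_{r,t}f\le Q_{r,t}\one$. The same proof then shows that the median of the $\nu^j_t(f)$, divided by $\hat Z_t$, is within $O(\alpha)$ of the posterior mean $\Pi_t(f)$. No quantum memory is needed between flow measurements.

\section{Refining the Estimates}\label{sec:refine}

Once the earlier normalizing constants are known to within a factor of two, a single one can be estimated at a cost linear in $1/\eps$. We use the following result on transducers.

\begin{theorem}[Belovs, Jeffery and Yolcu~\cite{bjy}]\label{thm:bjy}
Let $S$ be a unitary on $\mathcal P\oplus\mathcal Q$, and suppose that $S(\xi\oplus v)=\xi'\oplus v$ for a unit vector $\xi$. For every $K$ there is a circuit, depending only on $K$ and the decomposition $\mathcal P\oplus\mathcal Q$, that makes $K$ controlled calls to $S$ and maps $\xi$ to a state within distance $2\|v\|/\sqrt K$ of $\xi'$.
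\end{theorem}

The circuit spreads $\xi$ uniformly over $K$ copies of $\mathcal P$, applies $S$ to each copy in turn together with $\mathcal Q$, and recombines the copies. It would be exact if $\mathcal Q$ started with the vector $v/\sqrt K$, which gives the error bound.

The qsample of the posterior over trajectories is
\[
\ket{\Pi_{0:t}}=\frac1{\sqrt{Z_t}}\sum_{x_1,\dots,x_t}\Big(\prod_{s<t}Q_s(x_s,x_{s+1})\Big)^{1/2}\ket{x_0,\dots,x_t}.
\]

\begin{lemma}\label{lem:refine}
Suppose we know $\hat Z_s\in[Z_s/2,2Z_s]$ for all $s<t$. Given $\zeta>0$, define $\vartheta\in(0,\pi/2)$ by $\tan^2\vartheta=Z_t/\zeta$. Then we can estimate $\vartheta$ to additive error $\delta$, with failure probability $\eta$, using $O(t\sqrt\kappa\,\delta^{-1}\log(1/\eta))$ queries. If $Z_t/\zeta\in[1/2,2]$, we can also prepare $\ket{\Pi_{0:t}}$ with fidelity $1-\delta$ at the same cost.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
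We may assume that $t$ is odd, by inserting a trivial first step. Put $\varrho=Z_t/\zeta$. Set $\omega_0=1$, $\omega_t=\zeta$, and $\omega_s=\hat Z_s/\sqrt\kappa$ for $0<s<t$. Let $\mathcal H_s$ be spanned by the paths $x_{0:s}=(x_0,\dots,x_s)$, and define $A_s:\mathcal H_s\to\mathcal H_{s+1}$ by
\[
A_s\ket{x_{0:s}}=\sum_y\sqrt{Q_s(x_s,y)\,\omega_s/\omega_{s+1}}\,\ket{x_{0:s},y}.
\]
Let $\psi_s=A_{s-1}\cdots A_0\ket{x_0}$ and $\lambda_s=A_s^\dagger\cdots A_{t-1}^\dagger\psi_t$. Then $\lambda_t=\psi_t=\sqrt\varrho\ket{\Pi_{0:t}}$ and $\lambda_0=\varrho\ket{x_0}$. The amplitude of $\lambda_s$ at $x_{0:s}$ is that of $\psi_s$ times $(\omega_s/\zeta)(Q_{s,t}\one)(x_s)$. So for $0<s<t$,
\begin{equation}\label{eq:norms}
\|\psi_s\|^2=Z_s/\omega_s\le2\sqrt\kappa,\qquad\|\lambda_s\|^2=\varrho^2\kappa_{s,t}\,\omega_s/Z_s\le2\varrho^2\sqrt\kappa .
\end{equation}

Let $R_s$ be the reflection of $\mathcal H_s\oplus\mathcal H_{s+1}$ that fixes the span of the orthogonal vectors $\ket{x_{0:s}}+A_s\ket{x_{0:s}}$. It fixes $\psi_s+\psi_{s+1}$ and negates $\lambda_s-\lambda_{s+1}$. Let $U$ be the unitary on $\bigoplus_s\mathcal H_s$ that applies all $R_s$ with $s$ even, then all $R_s$ with $s$ odd, and then the sign $-1$ on $\mathcal H_t$. It takes $O(1)$ queries. The even reflections cover all levels, and the odd ones cover all but $\mathcal H_0$ and $\mathcal H_t$. So for $\Psi=\sum_s\psi_s$ and $\Lambda=\sum_s(-1)^s\lambda_s$,
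\[
U\Psi=\Psi-2\psi_t,\qquad U\Lambda=\Lambda-2\lambda_0 .
\]
The components of $\Psi$ and $\Lambda$ in $\mathcal H_0\oplus\mathcal H_t$ lie in the plane with basis $\ket{x_0},\ket{\Pi_{0:t}}$. They are the orthogonal vectors $(1,\sqrt\varrho)$ and $(\varrho,-\sqrt\varrho)$, and they are sent to $(1,-\sqrt\varrho)$ and $(-\varrho,-\sqrt\varrho)$. This is the rotation $\mathcal R$ by the angle $-2\vartheta$. By linearity, for every unit vector $\xi$ in the plane there is $v(\xi)\in\bigoplus_{0<s<t}\mathcal H_s$ with
\[
U(\xi+v(\xi))=\mathcal R\xi+v(\xi),\qquad
\|v(\xi)\|^2\le\sum_{0<s<t}\Big(\frac{\|\psi_s\|^2}{1+\varrho}+\frac{\|\lambda_s\|^2}{\varrho(1+\varrho)}\Big)\le2t\sqrt\kappa ,
\]
where we used the Cauchy--Schwarz inequality and (\ref{eq:norms}).

To apply $\mathcal R^k$, add a counter $j\in\{0,\dots,k\}$. Let $S_k$ apply $U$ if $j<k$, and then increase $j$ by one modulo $k+1$ on the subspace $\mathcal H_0\oplus\mathcal H_t$. With $\xi_j=\mathcal R^j\ket{x_0}$ and
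\[
v^*=\sum_{j=1}^k\ket j\xi_j+\sum_{j=0}^{k-1}\ket jv(\xi_j),
\]
we have $S_k(\ket0\xi_0+v^*)=\ket0\xi_k+v^*$ and $\|v^*\|^2\le3kt\sqrt\kappa$. Apply Theorem~\ref{thm:bjy} with $\mathcal P=\ket0\otimes(\mathcal H_0\oplus\mathcal H_t)$, controlled on $k$. With $O(Nt\sqrt\kappa)$ queries it prepares $N^{-1/2}\sum_{k<N}\ket k\mathcal R^k\ket{x_0}$ to within $1/100$. An inverse Fourier transform completes phase estimation, and it returns $\pm2\vartheta$ to within $2\pi/N$ with probability at least $8/\pi^2-1/100$. Take $N=O(1/\delta)$ and use the median of $O(\log(1/\eta))$ absolute values.

For the qsample, take $k=1$ and prepare $\mathcal R\ket{x_0}=\cos2\vartheta\ket{x_0}-\sin2\vartheta\ket{\Pi_{0:t}}$ to within a small multiple of $\sqrt\delta$. Measure whether the state is in $\mathcal H_t$, and repeat if it is not. This works because $\sin^22\vartheta=4\varrho/(1+\varrho)^2\ge8/9$.
\end{proof}

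\begin{theorem}[Quantum algorithm for filtering]\label{thm:upper}
The $(\alpha,\eps)$-filtering problem can be solved with
\[
\tilde O\left(\min\{T\kappa/\alpha^2,\ T^2\sqrt\kappa/\alpha\}+T\sqrt\kappa/\eps\right)
\]
queries. On success the algorithm also outputs a state that has fidelity at least $1-\eps$ with $\ket{\Pi_{0:T}}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
When $Z_t/\zeta\in[1/2,2]$, a small additive error $\delta$ in $\vartheta$ is a relative error $O(\delta)$ in $Z_t$. So, given the running estimates, Lemma~\ref{lem:refine} with $\zeta=\hat Z_T$ provides the final estimate and the qsample with $O(T\sqrt\kappa/\eps)$ queries. Theorem~\ref{thm:filter} provides the running estimates at the first cost in the minimum.

For the second cost we proceed one round at a time. We have $Z_t/Z_{t-1}=\Pi_{t-1}(G_{t-1})\in[2^{-b}/\kappa,2^b]$, because $\kappa\ge\kappa_{t-1,t}\ge2^{-b}/\Pi_{t-1}(G_{t-1})$. Comparing $\vartheta$ with $\pi/4$ to precision $1/20$ tells us whether $Z_t>\zeta$, correctly unless $Z_t/\zeta\in[2/3,3/2]$. Bisection on $\log\zeta$ therefore maintains $\zeta_-\le\frac32Z_t$ and $\zeta_+\ge\frac23Z_t$. We stop when $\zeta_+/\zeta_-\le4/3$, and then $\zeta_-$ is within a factor of two of $Z_t$. One more call to Lemma~\ref{lem:refine} gives relative error $\alpha$. With $\eta$ small enough for a union bound over all calls, round $t$ costs $\tilde O(t\sqrt\kappa/\alpha)$.
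\end{proof}

\section{Lower Bounds}\label{sec:lower}

In our hard model, each particle spends half of the time computing a hidden label, and later observations test the labels. An algorithm can compute many labels in advance, or it can run amplitude estimation after each test arrives. These strategies give the two terms in the minimum. The next lemma shows that no combination of them does much better.

Let $k\ge2$, $D\ge4$ and $0<\Delta\le1$. Let $z$ be a uniformly random $K\times D$ table over $\mathbb Z_k$, with row sums $a_i=\sum_jz_{ij}$. A \emph{null} challenge is a uniformly random $y\in\mathbb Z_k^K$. In a \emph{planted} challenge the $y_i$ are independent given $z$. Each equals $a_i$ with probability $(1+\Delta)/k$ and is otherwise uniform over the other values.

\begin{lemma}\label{lem:late}
Suppose an algorithm makes $q_1$ quantum queries to $z$, is then given $y$, and makes $q_2$ more queries. Its acceptance probabilities on null and planted challenges differ by at most
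\[
\frac{16\Delta}{\sqrt{k-1}}\left(\sqrt{\frac{q_1}D}+\frac{q_2}D\right).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:late}]
Keep $z$ in a uniform superposition in a register that the algorithm can reach only through queries. We will construct a unitary on this register, controlled by $y$, that nearly turns the null experiment into the planted one and nearly commutes with queries.

For one row, let $\ket c$, for $c\in\mathbb Z_k^D$, be the Fourier basis, and let $|c|$ be the number of nonzero entries of $c$. Every row starts in $\ket0$. In the phase basis of the algorithm's answer register, a query is a direct sum of operators $O$, each multiplying by $e^{2\pi\mathrm{i}\,rz_{ij}/k}$ for some $i,j,r$. Such an operator changes at most one entry of $c$ in one row. So the joint state $\Psi$ after $q_1$ queries is supported on Fourier vectors with at most $q_1$ nonzero entries in total.

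\emph{One row.} The likelihood ratio of planted to null is $l(y-a)$, where $l(0)=1+\Delta$ and $l=1-\Delta/(k-1)$ elsewhere. Write $\sqrt l=\cos\theta+\varphi\sin\theta$, where $\theta\in[0,\pi/2]$ and $\varphi(x)=(k\cdot1_{x=0}-1)/\sqrt{k-1}$ has mean $0$ and variance $1$. Then $\sin^2\theta=\Var\sqrt l\le\bbE(l-1)^2=\Delta^2/(k-1)$, so
\begin{equation}\label{eq:theta}
\theta\le2\Delta/\sqrt{k-1}.
\end{equation}
Let $\varphi_y$ be multiplication by $\varphi(y-a)$, and let $J_y=\cos\theta+\varphi_y\sin\theta$. In the Fourier basis, $\varphi_y$ and $\varphi_y^2-I$ are combinations of shifts by the vectors $(r,\dots,r)$ with $r\ne0$. Call $c$ \emph{low} if $|c|<D/2$. Two low vectors cannot differ by such a shift, so the vectors $\ket c$ and $\varphi_y\ket c$, over all low $c$, are orthonormal.

Let $f_c=\max\{0,1-4|c|/D\}$ and $F\ket c=f_c\ket c$. Define
\[
B_y=\varphi_yF-F\varphi_y,\qquad V_y=e^{\theta B_y}.
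\]
For low $c$ we have $B_y\ket c=f_c\varphi_y\ket c$ and $B_y\varphi_y\ket c=-f_c\ket c$, and $B_y$ vanishes on the orthogonal complement of these vectors. So the unitary $V_y$ rotates $\ket c$ towards $\varphi_y\ket c$ by the angle $\theta f_c$, and $\|V_y-I\|\le\theta$.

The commutator $[F,O]$ has norm at most $4/D$, and its only nonzero entries are between low vectors. The operator $\varphi_y$ commutes with $O$ and is an isometry on the span of the low vectors. Hence
\begin{equation}\label{eq:comm}
\|[V_y,O]\|\le\theta\,\|\varphi_y[F,O]-[F,O]\varphi_y\|\le8\theta/D .
\end{equation}

A translation of the row is diagonal in the Fourier basis, so it commutes with $F$. It conjugates $\varphi_y$ by shifting $y$. Therefore $\bbE_y[J_yV_y]$, for uniform $y$, commutes with all translations and is diagonal in the Fourier basis, with entries $\lambda_c=\bra cJ_0V_0\ket c$. These are real, because $\varphi_0$ is a real matrix in that basis. Both $J_0\ket c$ and $V_0\ket c$ are unit vectors within distance $\theta$ of $\ket c$, so $|\lambda_c|\le1$ and $1-\lambda_c\le2\theta^2$. If $|c|<D/4$ then $\lambda_c=\cos(4\theta|c|/D)$. In both cases,
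\begin{equation}\label{eq:lambda}
1-\lambda_c\le8\theta^2|c|/D .
\end{equation}

\emph{All rows.} Let $J$ and $V$ be the tensor products of these operators over the rows, controlled by a register that holds $y$. When the challenge arrives, the purified null state is $\Psi_0=k^{-K/2}\sum_y\ket y\Psi$ and the planted state is $\Psi_1=J\Psi_0$. For numbers in $[-1,1]$ we have $1-\prod_i\lambda_i\le\sum_i(1-\lambda_i)$. So (\ref{eq:lambda}) gives $\bra{\Psi_1}V\ket{\Psi_0}\ge1-8\theta^2q_1/D$, that is,
\[
\|\Psi_1-V\Psi_0\|\le4\theta\sqrt{q_1/D}.
\]
The rest of the algorithm uses $y$ only as a control. So $V$ commutes with its final measurement and with all its other operations except the queries. By (\ref{eq:comm}), each query increases the distance by at most $8\theta/D$. The acceptance probabilities therefore differ by at most $4\theta\sqrt{q_1/D}+8\theta q_2/D$, and (\ref{eq:theta}) finishes the proof.
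\end{proof}

\begin{theorem}[Lower bounds for filtering]\label{thm:lower}
Let $T\ge8$, $\kappa\ge10$ and $b\ge\log_2\kappa$. Every quantum algorithm for $(\alpha,\eps)$-filtering makes
\[
\Omega\left(\min\{T\kappa/\alpha^2,\ T^2\sqrt\kappa/\alpha\}+T\sqrt\kappa/\eps\right)
\]
queries. Estimating $Z_T$ alone, with the whole model available from the start, takes $\Omega(T\sqrt\kappa/\eps)$ quantum queries or $\Omega(T^2\kappa/\eps^2)$ classical queries.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $k=\lfloor\kappa/5\rfloor$, $\Delta=10\alpha$, $D=\lfloor T/2\rfloor$ and $R=\lfloor(T-1-D)/2\rfloor$. Given a table $z$ and challenges $y^1,\dots,y^R$, we define a model on the states $(i,a)$. Step $0$ moves to $(i,0)$ for a uniformly random row $i$. Step $j\in\{1,\dots,D\}$ moves $(i,a)$ to $(i,a+z_{ij})$. These steps have weight $1$. The state then stays fixed, and for $r=1,\dots,R$ there is a step with weight
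\[
g_r(i,a)=1+k\cdot1_{a=y^r_i},
\]
followed by a step with weight $1/g_r$. Any remaining step is trivial. A query to the model takes one query to $z$, given the challenges that are available in that round.

Suppose that each challenge is null or planted. Just after the step with weight $g_r$, the normalizing constant is $1$ plus $k$ times the fraction of rows with $a_i=y^r_i$. At all other times it is $1$. Take $K$ so large that, with probability at least $0.99$, each of these $R$ values is within $\alpha$ of its mean. The mean is $2$ for a null challenge and $2+10\alpha$ for a planted one. In this event $1\le Z_s\le3.1$ for all $s$. For $s\ge1$ the state is determined by its row, and $1/(3.1K)\le\Pi_s(i)\le(1+k)/K$. So for $1\le s\le t$,
\[
\kappa_{s,t}=\sum_i\frac{\Pi_t(i)^2}{\Pi_s(i)}\le3.1(1+k)\le\kappa ,
\]
and $\kappa_{0,t}=1$. Moreover, an $\alpha$-accurate estimate is below $2+5\alpha$ after a null challenge and above $2+5\alpha$ after a planted one.

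Consider an algorithm that makes at most $q$ queries. When all challenges are null, there is an $r$ such that the round in which $g_r$ first becomes available uses at most $q/R$ queries in expectation. We use the algorithm to test a challenge $y$. Sample null challenges $y^1,\dots,y^{r-1}$, run the algorithm up to that round, and set $y^r=y$. Accept if the round tries to use more than $10q/R$ queries or announces a value above $2+5\alpha$. A null challenge is accepted with probability at most $1/10+1/3+0.01$, and a planted one with probability at least $2/3-0.01$. Lemma~\ref{lem:late} gives
\[
\frac{160\alpha}{\sqrt{k-1}}\left(\sqrt{\frac qD}+\frac{10q}{RD}\right)\ge\frac15 .
\]
Since $D,R=\Omega(T)$, we get $q=\Omega(\min\{T\kappa/\alpha^2,T^2\sqrt\kappa/\alpha\})$.

For $Z_T$ alone, take $D=T-2$ and $\Delta=10\eps$, and end the model with a single step of weight $g_1$. Lemma~\ref{lem:late} with $q_1=0$ gives $q=\Omega(T\sqrt\kappa/\eps)$.

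For the classical bound, let every $M_t(x,\cdot)$ be uniform on $\{1,\dots,K\}$, let $G_0=\one$, and let $G_t=g$ for $t\ge1$. The values of $g$ are independent bits whose common mean is either $p=2/\kappa$ or $p'=p(1+10\eps/(T-1))$. If $\bar g$ is their average, then $Z_T=\bar g^{\,T-1}$ and $\kappa_{s,t}\le1/\bar g$. For large $K$ the promise on $\kappa$ holds with high probability. Since $(p'/p)^{T-1}\ge1+10\eps$, an $\eps$-accurate estimate distinguishes the two cases. Each newly queried bit contributes relative entropy at most $(p'-p)^2/(p(1-p))=O(\eps^2/(\kappa T^2))$. The chain rule and Pinsker's inequality give $q=\Omega(T^2\kappa/\eps^2)$.
\end{proof}

The classical bound is also tight up to logarithmic factors. If we run Algorithm~\ref{alg:filter} with $\alpha=\eps$ and simulate every individual, a skip of length $m$ costs $O(nm^2)$ in expectation, and $\sum_{t\le T}\ell(t)^2=O(T^2)$.

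\section{Discussion and Applications}\label{sec:discuss}

\subsection{Applications}

\paragraph{Hidden Markov models} A standard stability condition for filters is that $M_t(x,y)\le\rho M_t(x',y)$ and $G_t(x)\le\rho'G_t(x')$ for all $t,x,x',y$. The values of $Q_{s,t}\one$ then differ by a factor of at most $\rho\rho'$, so we may take $\kappa=\rho\rho'$. For constant $\rho$ and $\rho'$ we estimate the likelihood of $T$ observations with $\tilde O(T/\eps)$ queries. At constant accuracy this is within polylogarithmic factors of the cost of reading the data. Repeated likelihood estimation is the main cost in methods that infer the parameters of such models~\cite{adh,jacob}.

\paragraph{Rare events} If $G_t$ is the indicator that a simulation has passed its $t$-th milestone, then $Z_T$ is the probability of passing all of them, and $\kappa$ is the imbalance parameter of Aldous and Vazirani~\cite{av}. Suppose that $\kappa$ is constant and $Z_T=e^{-\Theta(T)}$. We need $\tilde O(\log(1/Z_T)/\eps)$ queries, with no pilot run to find the splitting factors. Classical splitting takes order $\log^2(1/Z_T)/\eps^2$ queries, and plain amplitude estimation takes order $1/(\eps\sqrt{Z_T})$ complete simulations.

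\paragraph{Annealed posteriors} In the setting of~\cite{hw} there is a prior, a negative log-likelihood $\mathcal L$ and a schedule $0=\beta_1<\dots<\beta_T=1$. Let step $0$ sample the prior. For $t\ge1$ let $G_t=e^{-(\beta_{t+1}-\beta_t)\mathcal L}$, and let $M_t$ be any kernel that preserves the tempered posterior at $\beta_{t+1}$. Then $Z_T$ is the Bayesian evidence, and the classical algorithm is the SMC sampler~\cite{ddj}. Theorem~\ref{thm:upper} applies even if the kernels are not reversible or never move between modes. It does not speed up the steps inside one kernel, so it complements the gap-based algorithms.

\subsection{Gate Counts}

Our walks are in superposition over the length of the path. Selecting the right state register and the right observation naively would cost order $T$ gates per query, which would erase the speedup. This can be avoided because the length changes by at most one in each reflection.

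\begin{proposition}\label{prop:gates}
Suppose that a state and the description of a step (such as its observation) fit in $g$ qubits. Suppose also that, given this description, a query and the arithmetic on its weight take $g$ gates. Then the algorithm of Theorem~\ref{thm:upper} can be run with a number of one- and two-qubit gates that is at most $g\,2^{O(\sqrt{\log T})}$ times its query bound, up to polylogarithmic factors. It needs no quantum random access memory.
\end{proposition}

The proof is in Appendix~\ref{app:gates}. For a stable filter the total is $\tilde O(gT^{1+o(1)}/\eps)$ gates.

\subsection{Conclusion}

We have shown that resampling can be sped up on a quantum computer, and we have determined the quantum query complexity of online filtering up to logarithmic factors. The speedup in the number of observations is fully quadratic. The lower bound shows that an online algorithm cannot have this together with a quadratic speedup in $\kappa$ and in the running accuracy.

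Two questions remain open. If only $Z_T$ is wanted and the whole model is available from the start, our bounds match when $\eps=O(1/\sqrt\kappa)$ or $\eps=O(1/T)$. We do not know whether the term $\min\{T\kappa,T^2\sqrt\kappa\}$ can be removed in the remaining range. Also, when each kernel consists of many steps of a reversible chain, one would like to combine our speedup with the square root in the number of those steps that annealing algorithms achieve.

\appendix
\section{Removing Quantum Random Access}\label{app:gates}

The argument is in the spirit of oblivious simulations of Turing machines~\cite{pf}.

\begin{proof}[Proof of Proposition \ref{prop:gates}]
Each quantum subroutine acts on paths of some maximum length $m=O(T)$. Store the path on a tape with one cell per time step. Cell $r$ also holds the description of step $r$ and the numbers the algorithm uses there. A head register holds the current length, and there are polylogarithmically many control qubits. After padding with idle cells and idle layers, the subroutine is a sequence of $\Omega(m)$ layers, proportional in number to its query bound. Layer $j$ is a direct sum, over $r\equiv j\pmod2$, of unitaries $U_{r,j}$. Each acts only when the head is in $\{r,r+1\}$, keeps it there, and touches no cell other than $r$ and $r+1$. Its circuit is the same for all $r$ and has $\tilde O(g)$ gates.

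Place $U_{r,j}$ at the lattice point $((j+r)/2,(j-r)/2)$. Two of these unitaries commute unless their values of $r$ differ by at most one, and in that case their points are comparable in the coordinatewise order. So we may apply them in any order that extends the coordinatewise order. Tile the lattice with $k\times k$ squares. A square involves $2k$ consecutive head positions. The squares on one antidiagonal involve disjoint sets of head positions and the same layers.

Let $C(k)$ be the cost of executing one square whose $2k$ cells are at a fixed location. A square of side $Bk$ consists of $2B-1$ antidiagonals of squares of side $k$. To execute an antidiagonal, compute from the head which of its squares is active, if any. Move that square's cells to the fixed location with a controlled cyclic shift, execute it, and undo the shift and the computation. The uncomputation is exact, because the head stays among the positions of the active square. Hence
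\[
C(Bk)\le2B\big(C(k)+\tilde O(gBk)\big),\qquad C(1)=\tilde O(g),
\]
which gives $C(B^h)=\tilde O(g\,2^hB^{h+1})$. Choose $B=2^h$ with $h=\lceil\sqrt{\log_2m}\,\rceil$, so that $m\le B^h\le m\,2^{O(\sqrt{\log m})}$. A subroutine with $N=\Omega(m)$ layers is covered by $O(1+N/B^h)$ squares of side $B^h$, so it takes $\tilde O(gN\,2^{O(\sqrt{\log m})})$ gates. Loading the tape and measuring it take $\tilde O(gm)$ more.
\end{proof}

\end{document}
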